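# Optimal Threshold Loss of Symmetric Fault Erasure Decoders: Message Alphabet Size and Message Code Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the belief propagation (BP) threshold on the binary erasure channel must be given up when decoder messages suffer independent transient faults. The optimization is over all symmetric message passing decoders, whose node operations are fault free and may be randomized and iteration dependent. Performance is measured by density evolution. The LDPC ensemble is fixed, strictly stable, and has a single nondegenerate critical point; every regular ensemble with both degrees at least three qualifies. Suppose that messages take $q\ge7$ values and that a fault turns each value into each other value with probability $\alpha$. Then the smallest threshold loss as $\alpha\to0$ is $\Theta(\alpha^{1-1/q})$ for odd $q$, and even $q$ behaves like $q-1$. If instead each message is stored in $n$ flip-flops with a fixed flip probability $\alpha<1/2$, the smallest loss is $(4\alpha(1-\alpha))^{n/3+o(n)}$. Both laws are attained by a new decoder that attaches reliability levels to the erasure BP messages.

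## I. Introduction

As circuits become denser, their storage elements become less reliable. This also affects the decoders that are meant to protect the rest of a chip. Following von Neumann [1], we model the unreliability by independent transient faults, and we ask how much redundancy a decoder needs in order to keep its performance.

Several works have analyzed fault decoders for low-density parity-check (LDPC) codes. Varshney [2] extended the density evolution (DE) of Richardson and Urbanke [3] to such decoders and applied it to the Gallager A algorithm. Tabatabaei Yazdi et al. [4] treated the Gallager B algorithm, and Dupraz et al. [5] designed robust finite alphabet decoders. Chang et al. [6] studied erasure decoding with missing connections, where a message can be lost but never becomes wrong.

Mori and Wadayama [7] considered the erasure BP decoder with faults that do create wrong messages. They found it very sensitive: a flip probability of $10^{-3}$ lowers the threshold of the $(3,6)$-regular ensemble from $0.429$ to $0.362$. As a remedy they proposed *message encoding*, in which each of the three BP messages is stored in $n$ flip-flops, and they compared several lengths and decision rules numerically. Their work leaves open how small the threshold loss can be when the message alphabet, the message code and the node operations are all chosen optimally.

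The goal of this paper is to answer this question for symmetric decoders on a fixed ensemble with a single nondegenerate critical point. Theorem 1 gives the exact order of the loss for every alphabet size $q\ge7$ under uniform faults. Three messages suffice for a fault free erasure decoder, but with faults no finite alphabet attains the best order. Theorem 2 gives the exact exponent of the loss in the message code length $n$. It equals the classical error exponent of the best code with *three* codewords [8]. Our construction reaches it by placing many additional codewords between these three.

The closest result of this type that we know is due to Jain et al. [9]. For reconstruction on trees, they proved that bounded or noisy messages cannot reach the BP threshold, and they bounded the noiseless loss between two inverse powers of the alphabet size. Like them, we track the law of the posterior in our lower bounds. We refine the standard comparison with an erasure channel [10], [11] so that it sees each scale of reliability separately.

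## II. Fault message passing decoder

### A. Fault model

Code bits take values $\pm1$ and are sent over a binary erasure channel (BEC) with erasure probability $\epsilon$. Messages belong to a finite alphabet. A *fault node* is a channel $Q(b|a)$ on this alphabet. As in [7], every message in either direction passes through an independent fault node, and so does the encoded received symbol at every use. We consider two models.

* **Uniform faults.** The alphabet has $q$ letters, and $Q(b|a)=\alpha$ for $b\ne a$.
* **Flip-flop faults.** The alphabet is $\{0,1\}^n$, and each bit is flipped independently with probability $\alpha$.

A node computes an outgoing message from the current messages on its other edges and, at a variable node, from the received symbol. It has no other memory. The rule may be randomized, and may depend on the node degree, the iteration, $\epsilon$ and $Q$. Bit decisions use all incoming messages.

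We impose the usual symmetry conditions [2], [3]. The designer chooses an involution $a\mapsto-a$ with $Q(-b|-a)=Q(b|a)$. Negating one input of a check node, or all inputs of a variable node, negates the output in distribution. Throughout, *decoder* means a decoder of this kind.

Let $P_t$ be the bit error probability after $t$ iterations given by DE, that is, on the computation tree. An erasure counts as an error. By [2], $P_t$ is the large block length limit of the bit error probability.

### B. Ensembles and threshold loss

Let $(\lambda,\rho)$ be an edge perspective degree distribution pair with degrees between $2$ and $d_{\max}$, and put
$$f_\epsilon(x)=\epsilon\lambda(1-\rho(1-x)).$$
We call the ensemble *simple* if there are $\epsilon^*,x^*\in(0,1)$ such that $f_{\epsilon^*}(x)<x$ on $(0,1]\setminus\{x^*\}$ and
$$f_{\epsilon^*}(x^*)=x^*,\qquad f_{\epsilon^*}''(x^*)<0,\qquad f_{\epsilon^*}'(0)<1 .$$
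Then $\epsilon^*$ is the BP threshold and $x^*<\epsilon^*$. Variable nodes of degree at least three must occur, since otherwise $f_{\epsilon^*}$ would be concave.

Every $(d_v,d_c)$-regular ensemble with $d_v,d_c\ge3$ is simple. Indeed,
$$\frac{xf_\epsilon'(x)}{f_\epsilon(x)}=\frac{(d_v-1)(d_c-1)}{\sum_{j=0}^{d_c-2}(1-x)^{-j}}$$
decreases from $d_v-1$ to $0$ with negative derivative. It equals one at a single point $x^*$, where its derivative is $f_{\epsilon^*}''(x^*)$.

Let $\Lambda$ be the node perspective variable degree distribution. Fix a target $\eta$ with
$$0<\eta<\tfrac12\epsilon^*\Lambda(1-\rho(1-x^*)).$$
The right side is the error probability of BP just above its threshold when erased bits are guessed. The *threshold loss* is
$$\Delta=\epsilon^*-\sup\{\epsilon:\ \text{some decoder has }\limsup_{t\to\infty}P_t\le\eta\}.$$

### C. Main results

**Theorem 1 (alphabet size).** *Fix a simple ensemble and $q\ge3$. Let $\bar q$ be the largest odd integer not exceeding $q$. Under uniform faults, $\Delta=\Omega(\alpha^{1-1/\bar q})$ as $\alpha\to0$. If $q\ge7$, then*
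$$\Delta=\Theta(\alpha^{1-1/\bar q}),$$
*and the upper bound is attained with $\limsup_tP_t=O(\alpha)$.*

**Theorem 2 (message code length).** *Fix a simple ensemble and $0<\alpha<1/2$, and let $Z=2\sqrt{\alpha(1-\alpha)}$. Under flip-flop faults, for every $k\ge2$ there are $c,C_k>0$ such that, for large $n$,*
$$c\,n^{-1/2}Z^{2n/3}\le\Delta\le C_kZ^{n(2k+2)/(3k+8)} .$$
*Hence $\Delta=(4\alpha(1-\alpha))^{n/3+o(n)}$.*

Below, $c$ and $C$ are positive constants that may change from line to line. They depend on the ensemble and the alphabet size $q$, and in Section V also on $\alpha$, but never on $n$. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ if both directions hold.

For small $\delta>0$ put $f=f_{\epsilon^*-\delta}$ and $g(x)=x-f(x)$. On a fixed small interval $I=[x^*-u_0,x^*+u_0]$,
$$-f''\asymp1,\qquad g(x)\asymp\delta+(x-x^*)^2,\qquad f'(x^*)=1-\delta/\epsilon^* .\tag{1}$$

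## III. Density evolution inequalities for arbitrary decoders

In this section the erasure probability is at least $\epsilon^*-\delta$, and the decoder is arbitrary.

### A. Derivation of the inequalities

For an observation $Y$ of a uniform bit $X$, call $U=1-|\mathbb E[X|Y]|$ its *uncertainty*. A symmetric channel reveals $U$ and then acts as a binary symmetric channel with crossover probability $U/2$. We use two standard facts [10].

* Degrading a channel cannot decrease $\mathbb E\varphi(U)$ for a concave nondecreasing $\varphi$.
* Replacing $U$ by a mean preserving spread upgrades the channel.

To *harden* a message is to replace $U$ by a Bernoulli variable with mean $U$. This upgrades its channel to a BEC.

Let $U_t$ be the uncertainty of a variable-to-check message at iteration $t$, after its fault node, and let $U_t'$ be an independent copy. With $K(u,v)=\min(u,v)-uv\ge0$, define
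$$x_t=\mathbb EU_t,\qquad D_t(s)=\mathbb EK(U_t,s),\qquad L_t=\mathbb EK(U_t,U_t').$$

Consider the tree that produces the next message. It consists of a variable node, its other check nodes (the *branches*), and their incoming messages (the *inputs*). Let $O$ consist of the degrees, the inputs, and an observation of the root bit through BEC$(\epsilon^*-\delta)$. Let $V$ be the uncertainty of the root bit given $O$. The next message is a degraded version of $O$.

**Lemma 1.** *We have $\mathbb EV\ge f(x_t)$. If $x_t\in I$, $0<s\le1/2$ and $0\le d\le D_t(s)$, then*
$$\mathbb EV\ge f(x_t)+cL_t,\tag{2}$$
$$\mathbb E\min(V,s)\ge sf(x_t)+d\,\bigl(f'(x_t)-Cd/s\bigr).\tag{3}$$

*Proof.* Hardening all inputs makes $V$ Bernoulli with mean $f(x_t)$. This proves the first claim. We bound the excess over this case. The excess is nonnegative conditionally on the degrees, the channel erasure and the input uncertainties, so it suffices to count selected events.

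For (2), leave one input on each of two branches unchanged and harden the others. With probability at least $c$, there are two such branches, their other inputs are known, and the received symbol and all other branches are erased. The root is then seen through two binary symmetric channels with uncertainties $u,u'$. The conditional mean of $V$ is $\min(u,u')$, compared with $uu'$ after hardening.

For (3), spread the values in $[0,s]$ to $\{0,s\}$ and those in $[s,1]$ to $\{s,1\}$. Since $K(\cdot,s)$ is affine on both intervals, the mass at $s$ is $D_t(s)/(s(1-s))$. Harden part of it, leaving mass $\mu=d/(s(1-s))\le2d/s$.

Call an input *pivotal* if, with the other inputs hardened, the root is known exactly when this input is known. The expected number of pivotal inputs is $f'(x_t)$. Requiring that no other input has uncertainty $s$ reduces this number by $O(\mu)$. If a pivotal input is the only one with uncertainty $s$, the excess in $\min(V,s)$ is $s-s^2$. The total excess is therefore at least $\mu s(1-s)(f'(x_t)-C\mu)$. ∎

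Put $\ell_t=x_{t+1}-f(x_t)$. Lemma 1 gives $\ell_t\ge0$, and $L_t\lesssim\ell_t$ when $x_t\in I$.

### B. Passage through the bottleneck

**Lemma 2.** *Let $\delta$ be small and $r=\sqrt\delta$. Suppose that $\limsup_tP_t\le\eta$. Then there are $T\asymp1/r$ consecutive iterations, renumbered $1,\dots,T$, such that*
$$|x_t-x^*|\le r,\qquad\sum_{\tau=t}^{T}\ell_\tau\le M\delta\,(T-t+1)\qquad(1\le t\le T),\tag{4}$$
*where $M$ is a constant. In particular, $L_T\lesssim\delta$.*

*Proof.* By hardening, a decision based on the messages of iteration $t$ errs with probability at least $\frac12(\epsilon^*-\delta)\Lambda(1-\rho(1-x_t))$. Hence $x_t$, which starts above $x^*+r$, must fall below $x^*-r$.

We have $x_{t+1}\ge f(x_t)$, the function $f$ is increasing, and $g\lesssim\delta$ on $[x^*-r,x^*+r]$. So $x_t$ lies in this interval for $N+1$ consecutive iterations, where $N=\lfloor c/r\rfloor$. Numbering them from $1$, we get, for a suitable $M$,
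$$\sum_{t=1}^N\ell_t=x_{N+1}-x_1+\sum_{t=1}^Ng(x_t)\le M\delta N/2 .$$
Let $T$ minimize $\sum_{\tau\le t}(\ell_\tau-M\delta)$ over $0\le t\le N$. The minimum lies between $-M\delta T$ and $-M\delta N/2$, so $T\ge N/2$. Minimality gives (4). ∎

### C. Lower bound in Theorem 1

We show that faults make $D_T(s)$ large on a wide range of scales $s$, while each letter can account for only a limited range.

Write $\bar q=2k+3$. Let $\delta=a\alpha^{1-1/\bar q}$ with $a>0$ fixed, and suppose that $\Delta<\delta$ for a sufficiently small $\alpha$. We prove that $a\ge c$, with constants independent of $a$. Apply Lemma 2 to a successful decoder.

*Effect of one fault node.* All entries of $Q$ are at least $\alpha$. Therefore
$$Q'(b|b')=\frac{(1-\alpha/2)Q(b|b')-(\alpha/2)Q(b|-b')}{1-\alpha}$$
is a channel, and $Q$ is a negation with probability $\alpha/2$ followed by $Q'$. By symmetry, negating the message is equivalent to flipping the root bit. The next message is thus degraded from a channel with uncertainty $V+\alpha(1-V)$.

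We have $V=0$ with probability at least $c_0=1-\epsilon^*$. So, for $\alpha\le s\le1/2$ and $0\le d\le D_t(s)$, inequality (3) gives
$$D_{t+1}(s)\ge d\,(1-Cr-Cd/s)+c_0\alpha-s\ell_t .\tag{5}$$

*Accumulation.* Let $\alpha\le s\le c_2\alpha/\delta$, and put
$$d_0=c_1\sqrt{\alpha s},\qquad\bar D_t=\min(D_t(s),d_0),$$
where $c_1,c_2\le1$ are small constants. Note that $\alpha/\delta\to0$. Since $rd_0\le c_1\alpha$ and $d_0^2/s=c_1^2\alpha$, inequality (5) with $d=\bar D_t$ gives
$$\bar D_{t+1}\ge\min\{d_0,\ \bar D_t+c_0\alpha/2-s\ell_t\}.$$
By (4), for $t<T$,
$$\sum_{\tau=t}^{T-1}(c_0\alpha/2-s\ell_\tau)\ge(T-t)(c_0\alpha/2-2M\delta s)\ge(T-t)c_0\alpha/4 .$$
Iterating, and using $\alpha/r\ge\sqrt{\alpha s}$, we obtain
$$D_T(s)\ge\min\{d_0,\ (T-1)c_0\alpha/4\}\gtrsim\sqrt{\alpha s}.\tag{6}$$

*Counting letters.* The variable $U_T$ takes at most $q$ values. A value $u$ of probability $\pi_u$ satisfies $\pi_u^2u(1-u)\le L_T\lesssim\delta$. Also $K(0,s)=0$, and for $u>0$,
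$$K(u,s)^2\le u(1-u)\,s\,\min(u/s,\ s/u).$$
Consequently
$$D_T(s)\lesssim\sqrt{\delta s}\ \max_{u>0}\sqrt{\min(u/s,\ s/u)},$$
where $u$ runs over the values of $U_T$. Comparison with (6) shows that some value lies in $[\vartheta s,s/\vartheta]$, where $\vartheta=c_3\alpha/\delta$.

Choose $c_4<\min(x^*/2,\ c_2/c_3)$. Then the intervals $[\vartheta u,u/\vartheta]$ belonging to values $u<x^*/2$ cover $[\alpha,c_4\vartheta]$.

There are at most $k+1$ such values. Indeed, $b$ and $-b$ have the same uncertainty, and $b=-b$ has uncertainty one. If the alphabet consists of $k+2$ pairs, one pair has uncertainty at least $x_T>x^*/2$.

Comparing logarithmic lengths gives $c_4\vartheta/\alpha\le\vartheta^{-(2k+2)}$. Hence $\vartheta^{\bar q}\le\alpha/c_4$, which means $a\ge c$. ∎

## IV. Erasure BP decoder with reliability levels

### A. Modification of node operations

Fix $k\ge2$ and $q=2k+3$. A message is either the erasure $e$ or a pair $(\sigma,i)$, with sign $\sigma=\pm1$ and *level* $i\in\{0,\dots,k\}$. Level $0$ is the most reliable, and $e$ has level $k+1$. An unerased received symbol is encoded at level $0$.

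A check node outputs the product of the signs at the largest input level, as in min-sum decoding. In particular, it outputs $e$ if an input is $e$.

A variable node whose received symbol is read as unerased outputs that sign at level $0$. Otherwise it considers only its inputs of smallest level. It forwards their common value if they agree, and outputs $e$ if they conflict.

We use three further operations.

* **Demotion.** A check node may randomly raise the level of each incoming message, regardless of its sign. By the quantile coupling, this can produce any level distribution whose upper tails dominate the current ones. The probabilities are computed in advance by DE.
* **Promotion.** In designated iterations, a variable node that would forward two or more agreeing inputs of level $k$ sends their sign at level $k-1$.
* **Plain mode.** Every unerased letter that a node receives is treated as having level $0$.

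All these operations are symmetric, so we may assume that the all $+1$ word is sent.

One fault condition will serve for both theorems. Let $p=\kappa\theta^{q}$, where $0<\kappa\le1$ and $\theta$ is small. We require $Q$ to be symmetric and to satisfy the following bounds.

* **(F1)** $Q((\sigma,j)|(\sigma,i))\le\theta^{2j-i+3}$ for $i<j$.
* **(F2)** $Q((\sigma,j)|(\sigma,i))\le\theta^{i+3}$ for $j<i$.
* **(F3)** Every other change of $(\sigma,i)$ has probability at most $p\theta^{-i}$. Every change of $e$ has probability at most $p$.

**Proposition 1.** *For a simple ensemble and $k\ge2$, there is $\kappa>0$ with the following property. If $\theta$ is small and (F1)–(F3) hold, some decoder has $\limsup_tP_t=O(p)$ at $\epsilon=\epsilon^*-\theta^{q-1}$.*

This gives the upper bound in Theorem 1. For even $q$, one letter is never sent and is read as $e$. In both cases each change has probability at most $2\alpha$, and (F1)–(F3) hold with $p=2\alpha$.

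The rest of this section proves the proposition, with $\delta=\theta^{2k+2}$.

### B. Density evolution

For a message entering a check node, after demotion, define for $1\le i\le k+1$
$$z_i=\Pr(\text{level}\ge i),\qquad w_i=\Pr(\text{level}<i,\ \text{wrong sign}).$$
Write $x=z_{k+1}$ and $w=w_{k+1}$. Demotion never increases any $w_i$. Tildes denote the quantities one iteration later, before demotion.

**Lemma 3.** *Let $x\in I$. Suppose that $\beta=o(1)$ and $P$ satisfy*
$$\beta^k\ge\theta^{k+1},\qquad p\max\{1,(\beta/\theta)^k\}\le P\le\beta^k,\tag{7}$$
$$z_i-x\le\beta^i\ \text{ and }\ \theta\beta^iw_i\le P\quad(i\le k),\qquad w^2\le P.\tag{8}$$
*Put $\Xi=P+\sum_{j=1}^{k+1}\beta^{j-1}w_j$. Then, with or without promotion,*
$$\tilde x\le f(x)+C\Xi,\qquad\tilde z_i\le f(z_i)+C\Xi+C\theta\beta^{2i}\quad(i\le k),\tag{9}$$
$$\tilde w_i\le f'(z_i)w_i+C\Bigl(P+\sum_{j<i}\beta^jw_j\Bigr)\quad(i\le k+1).\tag{10}$$
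*With promotion, $c(z_k-x)^2$ may be subtracted from the bound on $\tilde z_k$.*

*Proof.* We follow the check node, a fault node, the variable node and a second fault node. The estimates below show that at each stage level $j\le k$ has mass $O(\beta^j)$, and wrong messages of level below $i$ have mass $O(w_i+P)$.

*Check node.* The output has level at least $i$ with probability $1-\rho(1-z_i)$. It is wrong with level below $i$ with probability at most $\rho'(1-z_i)w_i$.

*Fault node.* Changes of type (F3) have total probability $O(\sum_j\beta^jp\theta^{-j})=O(P)$.

Changes of type (F1) move mass $O(\sum_{l<i}\beta^l\theta^{2i-l+3})$ from levels below $i$ to levels $i,\dots,k$. This is $O(\theta\beta^{2i})$, because $\theta/\beta\le\theta^{-1/k}$.

Changes of type (F2) raise no tail. They move wrong mass $O(\sum_i\theta^{i+2}(w_i+P))$. This is $O(P)$, because $\theta^{i+2}\le\theta\beta^i$ for $i\le k$, and $\theta^{k+3}w\le\sqrt p\sqrt P$.

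Thus a fault node raises each wrong mass and the erasure mass by $O(P)$. It raises the $i$th tail, for $i\le k$, by $O(P+\theta\beta^{2i})$.

*Variable node.* The sign or erasure status of the received symbol is misread with probability $O(p)$. Apart from this, an output of level at least $i$ requires either a conflict, or an erased received symbol with all inputs of level at least $i$. A conflict at level $j$ has probability $O(\beta^j(w_{j+1}+P))$. This proves (9).

Now consider a wrong output of level below $i$. Two or more wrong inputs occur with probability $O((w+P)^2)=O(P)$. Otherwise the received symbol is erased, there is one wrong input, of level $l<i$, and all other inputs have level above $l$.

The case in which they all have level at least $i$ contributes at most $f'(z_i)w_i+O(P)$. Here we used $\theta\beta^{2i}w_i\le P$ for $i\le k$. In the remaining case some input has a level strictly between $l$ and $i$. This contributes $O(\beta^{l+1}(w_{l+1}+P))$, with $l+1<i$. This proves (10).

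Finally, level $k$ has mass at least $c(z_k-x)$ at the variable node input. So with probability at least $c(z_k-x)^2$, two inputs have level $k$ while the other inputs and the received symbol are erased. This event ends in a promotion or in a conflict, and conflicts are already counted in $\Xi$. ∎

In plain mode the same count gives, for all $x$ and $w$,
$$\tilde x\le f(x)+C(w+p),\qquad\tilde w\le f'(x)w+C(w^2+p).\tag{11}$$

### C. Dynamics near the bottleneck

We use demotion to keep $x$ on a prescribed trajectory. Put $R_0=\sqrt\delta=\theta^{k+1}$ and $r=\max(R_0,\ x^*-x)$. A superscript $+$ denotes the next prescribed value. The trajectory is
$$x^+=f(x)+h\,g(x),\qquad h=\tfrac14(R_0/r)^{1/4}+\frac1{\ln(1/\theta)} .\tag{12}$$

**Lemma 4.** *While (12) stays in $I$, the sequence $r_t$ is nondecreasing and $r^+\le r+Cr^2$. For $R\ge R_0$, the number of steps with $r\in[R,2R)$ is $O(1/R)$. For $s\le t$,*
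$$\prod_{\tau=s}^{t-1}f'(x_\tau)\lesssim(r_t/r_s)^2.\tag{13}$$

*Proof.* Each step lowers $x$ by an amount between $g(x)/2$ and $g(x)$. If $x\ge x^*$, then $x^+\ge f(x^*)\ge x^*-\delta$, so $r^+=R_0$. If $x\le x^*$, then $g(x)\asymp r^2$. The step count follows from (1), by splitting $|x-x^*|$ into dyadic ranges above $R_0$.

Factors in (13) with $x_\tau\ge x^*$ are at most one. For $x\le x^*$, convexity of $g$ gives
$$g(x^+)\ge g(x)\bigl(f'(x)+hg'(x)\bigr)\ge g(x)\bigl(f'(x)-Chr\bigr).$$
Hence $f'(x)\le(1+Chr)\,g(x^+)/g(x)$. The ratios telescope. The $j$th dyadic range of $r$ contributes $O(2^{-j/4}+1/\ln(1/\theta))$ to $\sum hr$, and there are $O(\ln(1/\theta))$ ranges. So $\sum hr=O(1)$. ∎

The design is as follows. We keep $z_1,\dots,z_k$ to the right of $x^*$, where $f'<1$, so that errors drain out of the reliable levels. They collect at level $k$, where (13) bounds their growth. We empty that level periodically, before its errors become harmful.

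For a large constant $B$, define
$$\nu=\frac4{7k+4},\qquad R_m=R_0(B\theta)^{-m\nu},$$
$$\beta(r)=\max\{\theta(R_0/r)^{7/4},\ (Br)^{1/k}\},\qquad P(r)=p\max\{1,\ r/R_1\}.$$
The two terms defining $\beta$ are equal at $r=R_1$. We have $\beta^k\ge B\max(r,R_1)$ and $BR_1\le\theta^k$, which give (7). For $i\le k$, the ratio $P/\beta^i$ is nondecreasing in $r$.

Let $m^*$ be the first index with $R_{m^*}\ge\theta^{k/2}$. It is bounded as $\theta\to0$, and $\beta=o(1)$ for $r\le2R_{m^*}$.

We choose $B$ first, then $\kappa$, and then let $\theta\to0$. Implied constants never depend on $\kappa$. Those in Lemmas 3 and 4 do not depend on $B$ either.

### D. Decoding schedule

**Start.** The iterates of $f_{\epsilon^*}$ starting from $1$ decrease to $x^*$. By (11), a bounded number of plain iterations gives $x\le x^*+u_0/2$ and $w=O(p)$. Demote to $x=x^*+u_0/2$ and $z_i=x+\theta^i$.

We then run rounds $m=0,\dots,m^*-1$. Each consists of an *advance* followed by a *flush*. During round $m$ we have $R_m\le r\le2R_{m+1}$, and we maintain
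$$w_i\lesssim P/\beta^i\quad(i\le k),\qquad w\lesssim\frac{P(R_m)}{R_m}\Bigl(\frac r{R_m}\Bigr)^2.\tag{14}$$
These bounds hold at the start. Their constants may increase from one phase to the next, but there are only boundedly many phases.

We first record two consequences of (14). Since $k\ge2$, we have $\nu\le2/9$, so
$$w\lesssim(p/R_0)\,\theta^{-2\nu}\le\sqrt p\,\theta^{1/18}.\tag{15}$$
Thus, for small $\theta$, the error conditions in (8) hold whatever the constants in (14) are. This permits induction over the iterations.

Second, $\Xi\lesssim P/\beta+\beta^kw$. For $r\le R_1$,
$$P/\beta=\kappa r^2(R_0/r)^{1/4},\qquad\beta^kw\lesssim\kappa r^2(R_0/r)^{7k/4}.$$
For $r\ge R_1$, the ratio $P/(\beta r^2)$ decreases in $r$, and $\beta^kw=Brw\lesssim\theta^{1/2}r^2$ by (15). So $\Xi\lesssim\theta^{\nu/4}r^2$ in this range. For small $\kappa$, the constant $C$ of (9) therefore satisfies
$$C\Xi\le h\,g(x),\qquad\text{and}\qquad\Xi=o(r^2)\ \text{ for }r\ge R_1.\tag{16}$$

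**Advance.** Promotion is off. Follow (12) with $z_i=x+\beta(r)^i$ until $r\ge R_{m+1}$.

We check that demotion can reach these targets. By (9) and (16), $\tilde x\le x^+$. For $i\le k$, (1) and Lemma 4 give
$$f(z_i)\le f(x)+(1+Cr)\beta^i-c\beta^{2i},\qquad\beta(r^+)^i\ge(1-Cr)\beta^i.$$
Since $r\le\beta^i/B$, the term $c\beta^{2i}$ dominates $Cr\beta^i+C\theta\beta^{2i}$ when $B$ is large. Hence $\tilde z_i\le z_i^+$.

For large $B$ we also have $f'(z_i)\le1-c\beta^i$. By (10), bounds $w_i\le A_iP/\beta^i$ are preserved whenever
$$cA_i\ge C\Bigl(1+\sum_{j<i}A_j\Bigr).$$
Here we used that $P/\beta^i$ is nondecreasing. Choose $A_1,\dots,A_k$ successively, large enough to cover the initial values as well.

Now (10) gives $\tilde w\le f'(x)w+O(P)$. Lemma 4 bounds the sum of $P(r)/r^2$ over the advance by $O(P(R_m)/R_m^3)$. Together with (13), this proves the second bound in (14).

**Flush.** Now $r=x^*-x\ge R_1$ and $\beta^k=Br$. Turn promotion on. Hold $x,z_1,\dots,z_{k-1}$ fixed, and prescribe
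$$z_k^+=\max(x,\ z_k-c_5r^2)$$
for a small constant $c_5$, until $z_k=x$. This takes $O(1/r)$ steps.

The fixed targets can be reached by (9) and (16), since $g(x)\gtrsim r^2$ and $g(z_i)\gtrsim\beta^{2i}$ for $i<k$. For $z_k$, the promotion term gives
$$z_k-\tilde z_k\ge c\bigl[(z_k-x^*)^2+(z_k-x)^2\bigr]-o(r^2)\ge c_5r^2,$$
because the bracket is at least $r^2/2$.

The bounds on $w_i$ for $i<k$ persist as before. By (10), $\tilde w_k\le(1+Cr)w_k+O(P)$. Over $O(1/r)$ steps this keeps $w_k\lesssim P/r\asymp P/\beta^k$. In turn, $\tilde w\le(1+Cr)w+O(P)$, so the second bound in (14) also persists.

At the end, level $k$ is empty, and therefore
$$w=w_k\lesssim P/r=p/R_1=P(R_{m+1})/R_{m+1}.\tag{17}$$
A further demotion restores $z_k=x+\beta^k$. By (17), the bounds (14) hold at the start of the next round.

**Finish.** After the last flush, $r\ge\theta^{k/2}$ and $w\lesssim p/R_1\le\theta^2r^2$. Switch to plain mode and follow (12) until $r\ge u_0/2$. For small $u_0$ the trajectory stays in $I$.

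As long as $w\le\theta r^2$, (11) shows that the target $x^+$ can be reached. Also, (11) and Lemma 4 give
$$w_t\lesssim r_t^2\Bigl(\theta^2+\sum_\tau\bigl(p/r_\tau^2+\theta^2r_\tau^2\bigr)\Bigr)\lesssim\theta^2r_t^2,$$
where the subscripts now denote time. So $w\le\theta r^2$ holds throughout.

We arrive at $x\le x^*-u_0/2$ and $w=O(\theta^2)$. Stop demoting. By (11), a bounded number of iterations brings $(x,w)$ into any fixed neighborhood of the origin. There, for a constant $\zeta<1$,
$$\tilde w\le\zeta w+Cp,\qquad\tilde x\le\zeta x+C(w+p).$$
Hence $\limsup(x+w)=O(p)$. Deciding each bit by the plain variable node rule gives $\limsup_tP_t=O(p)$. This proves Proposition 1 and completes Theorem 1. ∎

## V. Message encoding

We turn to flip-flop faults with fixed $\alpha$. Two obvious message codes fall short of Theorem 2. Three equidistant words can have distance $2n/3$, but a ternary decoder with minimum distance decisions then pays the power $2/3$ of Theorem 1. A large equidistant code has distance at most about $n/2$, by the Plotkin bound.

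Conditions (F1)–(F3) permit a better code. Unreliable messages are rare, and confusing two reliable levels of the same sign does little harm.

### A. Details of message encoding

Let $\mathcal M$ be the alphabet of Section IV, and let $m$ be the largest multiple of $2^q$ with $(3k+8)m\le n$. Index $m$ coordinates by the vectors $v\in\{0,1\}^{\mathcal M}$, each repeated equally often. For $a\in\mathcal M$ define the word $H_a(v)=v_a$. These words have weight $m/2$ and pairwise distance $m/2$.

The *base words* for the types $+$, $-$ and $e$ are
$$1^m0^m0^m,\qquad0^m1^m0^m,\qquad0^m0^m1^m .$$
Give $(\sigma,i)$ the *index* $i$, and give $e$ the index $0$. The codeword $\phi(a)$ of a message of index $i$ consists of

1. $i$ blocks $H_aH_aH_a$,
2. $k-i$ copies of the base word of its type,
3. eight copies of $H_a$.

Remaining flip-flops are set to zero and ignored.

A block $H_aH_aH_a$ has distance $3m/2$ from every base word and from the corresponding block of any other message. Distinct base words have distance $2m$. For distinct messages $a,b$ of indices $i,j$, with $\mu=\max(i,j)$, we obtain
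$$\frac{d_H(\phi(a),\phi(b))}m=\begin{cases}3\mu/2+4,&\text{same type},\\2k-\mu/2+4,&\text{different types}.\end{cases}\tag{18}$$

The code is symmetric. In each segment of length $m$, permute the coordinates according to $a\mapsto-a$. In each of the first $k$ blocks, also exchange the first two segments. This involution maps $\phi(a)$ to $\phi(-a)$.

### B. Choice of message decoding function

Let $W$ be the channel of the flip-flops, and put $\theta=Z^m$. On reading $y$, the message decoder chooses the message $b$ that maximizes
$$\theta^{\,\mathrm{index}(b)}\,W(y|\phi(b)),$$
breaking ties uniformly. The induced channel $Q$ on $\mathcal M$ is symmetric, and the Bhattacharyya bound gives
$$Q(b|a)\le\theta^{(j-i)/2}Z^{d_H(\phi(a),\phi(b))}.$$

By (18), the exponent of $\theta$ on the right is

* $2j-i/2+4$ for the same type and $i<j$,
* $i+j/2+4$ for the same type and $j<i$,
* at least $q+1-i$ for different types, since $\mu\le i+j$.

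Thus (F1)–(F3) hold once $\theta\le\kappa$. Proposition 1 gives $\Delta\le Z^{(2k+2)m}$, which is the upper bound in Theorem 2.

### C. Relationship between code length and threshold loss

It remains to prove the lower bound for every decoder on $\{0,1\}^n$. Put $\omega=n^{-1/2}Z^{2n/3}$. Suppose that $\Delta<\delta$ with $\delta$ small, and apply Lemma 2. The constants in Lemmas 1 and 2 do not depend on the alphabet. We show that $\omega\lesssim\delta$.

Write $D_t=D_t(1/2)=\frac12\mathbb E\min(U_t,1-U_t)$. The kernel $K(u,v)$ is the covariance of $1[\xi\le u]$ and $1[\xi\le v]$ for a uniform $\xi$. The Cauchy–Schwarz inequality and (4) therefore give
$$D_t^2\le L_t/4\lesssim\ell_t\lesssim r.\tag{19}$$

Let $S=\mathbb E[X|O]$, so that $V=1-|S|$. Each of the events
$$A_+=\{S=1\},\qquad A_-=\{S=-1\},\qquad A_e=\{|S|\le1/4\}$$
has probability at least $c$. For $A_\pm$, an unerased received symbol suffices. For $A_e$, (19) and $|x_t-x^*|\le r$ imply
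$$\Pr\bigl(U_t\ge1-1/(4d_{\max})\bigr)\ge x^*/2 .$$
If all inputs are this uncertain and the received symbol is erased, subadditivity of $\tanh$ gives $|S|\le1/4$.

The function $\min(1-|S|,1/2)$ is the minimum of the three affine functions $1-S$, $1+S$ and $1/2$. Label them $+$, $-$ and $e$. On $A_i$, the function labeled $i$ is smaller than the other two by at least $1/4$.

Let $Y$ be the word read from the flip-flops of the next message. Let $J(Y)$ label a function that is smallest at $\mathbb E[X|Y]=\mathbb E[S|Y]$. Since the functions are affine,
$$\mathbb E\min(U_{t+1},\tfrac12)-\mathbb E\min(V,\tfrac12)\ge c\sum_i\Pr(J(Y)\ne i\mid A_i).\tag{20}$$

Draw three written words independently from their conditional laws given $A_+,A_-,A_e$. Each coordinate separates at most two of the three pairs. So two of the words, say $a$ and $b$, are within distance $2n/3$. Their error probabilities under $J$ sum to at least $\sum_y\min\{W(y|a),W(y|b)\}$.

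This overlap is nonincreasing in the distance. With $j=\lceil n/3\rceil$, it is at least
$$\binom{2j}{j}\bigl(\alpha(1-\alpha)\bigr)^j\gtrsim\omega.$$
Hence the right side of (20) is at least $c\omega$.

We combine this with (3) and (19), using $rD_t\le\delta+D_t^2$, to get
$$D_{t+1}\ge D_t+c\omega-C(\delta+\ell_t).$$
Summing and applying (4) yields $D_T\ge(T-1)(c\omega-C\delta)$. On the other hand, $D_T\lesssim\sqrt{L_T}\lesssim r$ and $T\asymp1/r$. Therefore $\omega\lesssim\delta$, which completes Theorem 2. ∎

The same proof applies to a decoder that writes only the three words $0^n$, $1^n$ and $0^{n/2}1^{n/2}$ of [7]. Two of any three written words are then within distance $n/2$. The loss is thus at least $cn^{-1/2}Z^{n/2}$ for every symmetric choice of the message decoding function and node operations. This is exponentially larger than the optimum.

## VI. Conclusion

For simple ensembles and symmetric message passing decoders, we determined the order of the optimal threshold loss for every alphabet size $q\ge7$, and its exact exponent in the message code length. The two bounds for the alphabet size have a common cause. Faults accumulate at every scale of reliability while the decoder crosses the DE bottleneck, and each pair of letters can serve only a limited range of scales.

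For $3\le q\le6$ we proved only the lower bound; the construction uses $k\ge2$ in (15). The results are asymptotic, and they assume fault free node operations, message encoders and message decoders. The optimal decoder is randomized and iteration dependent. We do not know whether a deterministic, time invariant decoder attains the same exponents.
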